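\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}_{LP}}
\newcommand{\cP}{\mathcal{P}}

\title{How Many Rounds of Commitment Does a Stackelberg Leader Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the finitely repeated Stackelberg games of Collina, Arunachaleswaran and Kearns, the Leader commits to an algorithm for all $T$ rounds. We let her bind only her play in the last $L$ rounds, as a function of the history, and leave both players free before that. We measure her total loss against the linear programming upper bound on her value under full commitment.

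Consider an $n\times n$ game whose payoffs are multiples of $1/A$ in $[-1,1]$, under two conditions that rule out unbreakable ties for the Follower. We prove a dichotomy for all $T\ge L\ge Cn^4A^6$, where $C$ is an absolute constant. Outside an explicit exceptional class of games, an efficiently computable commitment limits the total loss to $18$ in \emph{every} subgame perfect equilibrium. This covers all games in which the Follower's payoffs are distinct. In these games the optimal $1/T$ rate therefore needs only a number of committed rounds that is independent of $T$. In the exceptional class, the least possible total loss is $\Theta(1+\log(T/L))$, whether the best or the worst equilibrium is played. We also show that $\Omega(A)$ committed rounds can be necessary to avoid a loss linear in $T$.
\end{abstract}

\tableofcontents

\section{Introduction}

Commitment can be worth much more in a repeated game than in a single round. Collina, Arunachaleswaran and Kearns~\cite{CAK} study a Leader who announces an algorithm for playing a bimatrix game $T$ times, to which a Follower best responds. They show that her optimal average payoff approaches the value $\OPT$ of a linear program at rate $1/T$, and that this rate is the best possible. Their algorithm prescribes a sequence of action pairs and punishes any departure for the rest of the game.

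This strategy relies on commitment throughout. The Leader may be tempted to leave the sequence herself, and carrying out the threat may cost her $\Omega(T)$. Some commitment is indispensable: as~\cite{CAK} point out, without it both players always defect in the finitely repeated Prisoner's Dilemma. We ask how much is needed.

\begin{quote}
\emph{For how many of the $T$ rounds must the Leader hand control to an algorithm in order to earn her Stackelberg value?}
\end{quote}

In our model she announces, before play begins, an algorithm that will take over for the last $L$ rounds. We call these rounds the \emph{window}. Until then she plays for herself, so her threats and promises must be credible. The resulting game may have many subgame perfect equilibria, and we do not let her choose among them. Her \emph{loss} is $T\cdot\OPT$ minus her total payoff.

Our upper bounds concern \emph{admissible} games: the Follower cannot guarantee his largest payoff, and two columns that are identical for him are identical for the Leader. The answer depends on whether the game is \emph{exceptional}, an explicit property of the two matrices (Definition~\ref{def:exc}). A game in which the Follower's payoffs are distinct is admissible and not exceptional. With $n$ actions per player and payoffs that are multiples of $1/A$ in $[-1,1]$, our main results are as follows.

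\begin{itemize}[leftmargin=*]
\item In every admissible game that is not exceptional, a window of $O(n^4A^6)$ rounds gives a loss of at most $18$ in every subgame perfect equilibrium, however long the game is (Theorem~\ref{thm:main}). The committed algorithm runs in time polynomial in $n$ and $T$.
\item In every admissible exceptional game, windows of at least this length have optimal loss $\Theta(1+\log(T/L))$, with constants depending on the game. The upper bound holds in the worst equilibrium and the lower bound in the best (Theorems~\ref{thm:main} and~\ref{thm:log}). In these games a bounded loss requires commitment to a constant fraction of all rounds.
\end{itemize}

Three auxiliary results show the limits of the first statement.

\begin{itemize}[leftmargin=*]
\item The algorithm has to monitor the Leader's own moves. Otherwise, in the Prisoner's Dilemma, a sublinear loss in all equilibria requires $L=\Omega(T)$ (Proposition~\ref{prop:watch}).
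\item The window cannot be polynomial in $\log A$. There are $2\times2$ games in which every window shorter than $A/4$ gives a loss linear in $T$ (Proposition~\ref{prop:A}).
\item The constant $18$ cannot be replaced by $o(1)$, even if the loss is measured against the exact Stackelberg value and only the first round is free (Proposition~\ref{prop:half}).
\end{itemize}

\paragraph{Our Techniques}
We work backward from the window and track the payoff pairs that can be made the \emph{unique} equilibrium payoff of the remaining game. The window supplies a square of such pairs. While both players are promised a constant more than their punishment payoffs, any action pair can be enforced by dominance.

The difficulty is that the linear program often holds the Follower exactly to his threat value. Whatever his punishment pays above that value, the Leader must concede on the equilibrium path. So the punishment has to stay within a constant of the threat value in total. It must also be credible, and it must be the only equilibrium payoff of its subgame.

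We achieve this with a punishment that ends quickly. Call the Follower's promise, minus his current punishment payoff, his \emph{height}. We design a one-round game in which one particular column multiplies his height by a factor larger than one, and every other column restarts the punishment. This game is a zero-sum game with rescaled columns, which makes its equilibrium payoff unique. A punishment that starts at height $\varepsilon$ then ends or restarts within $O(\log(1/\varepsilon))$ rounds, and the Leader can be compensated for these rounds. With $t$ free rounds left we take $\varepsilon$ of order $1/t^2$, so the total concession is bounded.

The multiplication needs an outcome that pays the Follower less than his threat value. In exceptional games there is none, and a maximal inequality shows that his lowest equilibrium payoff rises by a constant whenever the horizon grows by a suitable constant factor.

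\section{Related Work}

The computation of optimal commitments was initiated by Conitzer and Sandholm~\cite{CS}. Zuo and Tang~\cite{ZT} treat infinitely repeated games and~\cite{CAK} treat finite horizons. In both, the Leader is bound in every round. We take from~\cite{CAK} the benchmark $\OPT$ and the design of play inside the window: painful pairs first, rewards last, and a permanent threat.

The idea that a commitment confined to the end of a long game can steer the earlier play goes back to Chou and Geanakoplos~\cite{CG}, whose work is the closest to ours in spirit. It belongs with the finite-horizon folk theorems of Beno\^it and Krishna~\cite{BK,BKs} and Gossner~\cite{Gos}, in which terminal rewards support equilibria that approximate a given average payoff. Matsushima~\cite{Mat02,Mat12} shows that small contractual fines can sustain efficient play, and can do so uniquely under further conditions, for instance in the Prisoner's Dilemma. Salizzoni et al.~\cite{Sal} use refundable deposits to support paths that Nash threats sustain with a strict margin. We use no transfers and make no assumption on the equilibria of the stage game. We know of no earlier result that bounds the total loss at the Stackelberg payoff independently of the horizon with a bounded window, or that identifies the games in which this is impossible.

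For discounted games, H\"orner and Takahashi~\cite{HT} show that under perfect monitoring the equilibrium payoff set converges like the square root of the discount rate, and that this is tight. The slow convergence occurs at the boundary of the individually rational region. Thomas~\cite{Tho} studies when minmax payoffs are attained exactly. Our target often lies on this boundary, with the Follower at his threat value and the Leader above hers. We find average losses of order $1/T$ or $\log(T)/T$ there.

Reputation is another way to obtain a lot from a little commitment. It yields Stackelberg payoffs against myopic opponents~\cite{FL}, but can fail against an equally patient one~\cite{CT}. Our Follower is as patient as the Leader, and information is complete.

Several of our tools are standard. The recursion on promised payoffs follows Abreu, Pearce and Stacchetti~\cite{APS}, and punishments that restart are due to Abreu~\cite{Abr}. Fudenberg and Maskin~\cite{FM} adjust continuation payoffs to make mixed threats credible. Enforcing actions by dominance through off-path promises is the idea of $k$-implementation~\cite{MT}. Our one-round game is a relative of the strategically zero-sum games of Moulin and Vial~\cite{MV}, and Lemma~\ref{lem:round} is a variant of a lemma of B\'ar\'any and Grinberg~\cite{BG}. Table~\ref{tab} compares our bounds with full commitment.

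\begin{table}[ht]
\centering
\caption{Total loss against $T\cdot\OPT$. Constants subscripted by $G$ depend on the game.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Games & Committed rounds & Selection & Loss\\
\midrule
All~\cite{CAK} & all $T$ & best for the Leader & $O_G(1)$\\
Admissible, not exceptional & last $L\ge Cn^4A^6$ & worst & $\le 18$\\
Admissible, exceptional & last $L\ge Cn^4A^6$ & best or worst & $\Theta_G(1+\log(T/L))$\\
The games of Proposition~\ref{prop:A} & last $L<A/4$ & best & $\ge T/A$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Preliminaries}

\begin{definition}[Repeated Bimatrix Game]
The Leader (Player 1) chooses rows and the Follower (Player 2) chooses columns. Their payoff matrices $M_1,M_2$ are $n\times n$, with $n\ge2$, and have entries in $[-1,1]$ that are multiples of $1/A$ for a positive integer $A$. We extend the matrices bilinearly to mixed actions. The game is played for $T$ rounds. Moves are simultaneous, realized actions are observed, and payoffs are \emph{summed}. There is no shared randomness.
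\end{definition}

\begin{definition}[Threat Values and the LP]
The threat values are $V_1=\min_y\max_iM_1(i,y)$ and $V_2=\min_x\max_jM_2(x,j)$, attained by mixed actions $y^*$ and $x^*$. The number $\OPT$ is the largest expected payoff of the Leader over all distributions on action pairs that give the Follower at least $V_2$.
\end{definition}

\begin{definition}[Commitment with Window $L$]
Let $1\le L\le T$. A commitment with window $L$ assigns a mixed action of the Leader to every history of length $T-L,\dots,T-1$. It is announced before round $1$, and the Leader's last $L$ moves become chance moves with these distributions. The first $T-L$ rounds are \emph{free}. An \emph{equilibrium} is a subgame perfect equilibrium of this finite game, in behavior strategies. Its \emph{loss} is $T\cdot\OPT$ minus the Leader's expected total payoff.
\end{definition}

Equilibria exist by backward induction. For $L=T$ a commitment is a Game Playing Algorithm of~\cite{CAK}, written in behavioral form. A best-responding Follower earns at least $TV_2$, so the Leader never earns more than $T\cdot\OPT$. Hence losses are nonnegative. Moreover, her strategy in an equilibrium with loss $c$ is a $(c/T)$-approximate Stackelberg strategy in the sense of~\cite{CAK}.

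\begin{definition}[Admissible Game]
A game is admissible if $V_2$ is less than the largest entry of $M_2$, and any two columns that are equal in $M_2$ are also equal in $M_1$.
\end{definition}

We do not break ties in the Leader's favor, so some such condition is needed. For example, if $M_2$ is constant, the Follower may play $y^*$ forever, whatever she commits to.

\begin{definition}[Exceptional Game]
\label{def:exc}
Call a row \emph{flat} if all its entries in $M_2$ equal the least entry of $M_2$. A \emph{floor game} is one that has a flat row, and in which every pair that maximizes $M_1$ minimizes $M_2$. A floor game is \emph{exceptional} if every entry of $M_1$ in every flat row is less than $V_1$.
\end{definition}

Here is an admissible exceptional game. The Leader operates a business or shuts it down at a cost, and the Follower works or shirks:
\[
\begin{bmatrix}(1,0)&(0,1)\\(-1,0)&(-1,0)\end{bmatrix}.
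\]

\subsection{The Algorithm Must Monitor the Leader}

Consider the Prisoner's Dilemma of~\cite{CAK}, in which $V_2=1/5$ and $\OPT=13/15$:
\[
\begin{bmatrix}(\frac35,\frac35)&(0,1)\\(1,0)&(\frac15,\frac15)\end{bmatrix}.
\]
A short window that only rewards and punishes the Follower guarantees very little.

\begin{proposition}
\label{prop:watch}
In this game, if a commitment ignores the Leader's moves in the free rounds, then some equilibrium gives her at most $T/5+3L$.
\end{proposition}

\begin{proof}
Let the Leader defect in every free round, after every history. The Follower has a strategy that is optimal after every history and ignores her free moves. Against it, her free moves do not affect later play, so defecting is optimal. This is an equilibrium. The quantity $M_1+4M_2$ equals $1$ when she defects and never exceeds $4$, so the total payoffs satisfy $U_1+4U_2\le T+3L$. Finally, $U_2\ge T/5$.
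\end{proof}

\section{Near-Optimal Commitments with a Short Window}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For every admissible game and all $T\ge L\ge Cn^4A^6$, there is a commitment with window $L$ under which all equilibria have the same loss, and this loss is
\begin{itemize}
\item at most $18$, if the game is not exceptional;
\item $O\big((nA)^4(1+\log(T/L))\big)$, if the game is exceptional.
\end{itemize}
Given the game, $T$, $L$ and a history, the committed mixed action can be computed in time polynomial in $n$ and $T$.
\end{theorem}

We first describe the payoffs that the window can deliver, and give two ways to put a free round in front of a game. We then build credible punishments for both players and use them to enforce a near-optimal sequence of play.

\subsection{The Payoff Polygon}
\label{sec:polygon}

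Normalize payoffs by $g_k=M_k-V_k$, so that both threat values are $0$. An \emph{entry} is a vector $g(i,j)=(g_1(i,j),g_2(i,j))$, and $\cP$ is the convex hull of the entries. Norms are sup norms. Points of $\cP$ have norm at most $2$ and are within $2$ of each other. Put
\[
\mu_k=\max g_k,\qquad \nu_k=-\min g_k,\qquad \delta=\frac1{nA}.
\]
Then $\mu_k,\nu_k\ge0$ and $\mu_k+\nu_k\le2$. Admissibility gives $\mu_2>0$. Fix a pair $\tau$ with $g_2(\tau)=\mu_2$, which following~\cite{CAK} we call the \emph{treat}.

Let $u^*$ maximize $u_1$ over $\{u\in\cP:u_2\ge0\}$, with ties broken toward larger $u_2$. Write $\eta=u^*_1=\OPT-V_1$. A Nash equilibrium of the stage game has nonnegative normalized payoffs, so $\eta\ge0$. The next three lemmas are elementary and are proved in Appendix~\ref{app:polygon}.

\begin{lemma}
\label{lem:gran}
In any game, each of $\mu_1,\mu_2,\nu_1,\nu_2$ is $0$ or at least $\delta$, and $\eta$ is $0$ or at least $\delta^{O(n)}$. If $\nu_k=0$, then the values of $g_k$ are multiples of $1/A$, and the other player has a pure action against which $g_k$ is identically $0$. If $\nu_2=0$, then $u^*$ is an entry and $\eta=\mu_1$. The floor games are exactly those with $\nu_2=u_2^*=0$.
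\end{lemma}

\begin{lemma}
\label{lem:deg}
If $\eta=0$ or $\cP$ has empty interior, then Theorem~\ref{thm:main} holds with loss $0$.
\end{lemma}

For the rest of this section, assume that $\eta>0$ and that $\cP$ has nonempty interior.

\begin{lemma}
\label{lem:geom}
Let $r=\delta/(48A^2)$. There are points $o,h$ and a number $\gamma\in[0,1]$ such that:
\begin{enumerate}[(a)]
\item $o_1\le\eta$ and $o_2=u_2^*/2$. The polygon $\cP$ contains $o+[-r,r]\times[0,r]$ in a floor game, and $o+[-r,r]^2$ in any other game.
\item $\cP$ contains $h+[0,\gamma]^2$.
\item In a floor game, $h=0$, and $\gamma=\delta^3/16$ if $\nu_1>0$. In any other game, $u^*/2\le h\le u^*$ coordinatewise and $\gamma\ge\delta^{O(n)}$.
\end{enumerate}
\end{lemma}

We also need to turn points of $\cP$ into pure play.

\begin{lemma}
\label{lem:round}
For every integer $m\ge3$, each point of $m\cP$ is the sum of an entry and a point of $(m-1)\cP$. Consequently, for any sequence $u(1),u(2),\dots$ in $\cP$ there are pairs $a_1,a_2,\dots$ with $\big\|\sum_{s\le t}(g(a_s)-u(s))\big\|\le4$ for all $t$.
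\end{lemma}

\begin{proof}
A point of $m\cP$ is a nonnegative combination of three entries with total weight $m$, and one of the weights is at least $1$. For the second claim, take any $R_0\in2\cP$ and write successively $R_{s-1}+u(s)=g(a_s)+R_s$ with $R_s\in2\cP$. The sum in question is $R_0-R_t$.
\end{proof}

\subsection{What the Window Can Pay}

Fix $L$. Let $E_t$ be the set of $z\in\mathbb R^2$ such that, in the game with $t$ free rounds and window $L$, some commitment makes $z$ the normalized total payoff of \emph{every} equilibrium. We seek a point of $E_{T-L}$ whose first coordinate is close to $T\eta$.

No threat is available in the last round, so we break the Follower's ties there by mixing. Order the rows with the treat's row first. Let $x^0$ be proportional to $(1,\zeta,\zeta^2,\dots)$, where $\zeta=\delta/10$. Since $2\zeta/(1-\zeta)<1/A$, two columns tie against $x^0$ only if they are equal in $M_2$. By admissibility, all best responses to $x^0$ give the same payoff pair $f\in\cP$. Also $f_2\ge\mu_2-2\zeta>0$.

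A \emph{plan} prescribes a mixed row and a pure column in each of the first $L-1$ window rounds, as a function of the earlier play in the window. It ends with $x^0$. If the Follower disobeys, the Leader plays $x^*$ in all remaining rounds. Disobeying therefore earns him at most $\mu_2$ from that round on. We obtain the following rule.
\begin{quote}
$(*)$ If, at every obedient history before the last round, the Follower's expected remaining payoff under the plan exceeds $\mu_2$, then the plan's payoff lies in $E_0$.
\end{quote}

Define
\[
W=rL/4,\qquad b=(Lo_1-W,\ Lo_2+5\mu_2).
\]
Then $W\ge(C/192)\delta^{-3}$. We take $C$ large, so $W$ exceeds any quantity below that is $O(\delta^{-3})$.

\begin{lemma}
\label{lem:window}
$E_0$ contains the square $b+[0,W]^2$.
\end{lemma}

\begin{proof}
Let $K=1+\lceil5\nu_2/\mu_2\rceil=O(1/\delta)$, let $m=L-K-4\ge L/2$, and let
\[
d=2g(1,1)+g(2,1)+Kg(\tau)+f.
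\]
We first show that every $z\in d+m\cP$ with $z_2>\mu_2$ lies in $E_0$. By Lemma~\ref{lem:round}, $z-d$ is a sum of $m-2$ entries and a point $2\sum_{\ell=1}^3\alpha_\ell g(a_\ell)$, where $\alpha$ is a probability vector. Use the following plan.
\begin{enumerate}
\item Play the $m-2$ pairs, starting with those that have $g_2<0$.
\item For three rounds the Follower plays column $1$. The Leader draws $\ell$ from $\alpha$, plays row $2$ in the $\ell$-th of these rounds, and plays row $1$ in the other two. Then $a_\ell$ is played twice.
\item Play the treat $K$ times, and finish with $x^0$.
\end{enumerate}
This plan has $L$ rounds and payoff $z$. While pairs with $g_2<0$ are being played, the Follower's remaining payoff is at least $z_2>\mu_2$. From then until the end of step 2 it is at least $-5\nu_2+K\mu_2+f_2>\mu_2$. During the treats it is at least $\mu_2+f_2$. So $(*)$ applies.

Now let $z\in b+[0,W]^2$. Then $z_2\ge5\mu_2$. Since $d$ is a sum of $K+4$ points of $\cP$, the vector
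\[
e=z-d-mo=(z-Lo)+\big((K+4)o-d\big)
\]
has norm at most $W+10+2(K+4)\le2W\le mr$. In a floor game we have $K=1$, $o_2=0$ and $d_2\le5\mu_2$, so also $e_2\ge0$. Lemma~\ref{lem:geom}(a) now gives $z\in d+m\cP$.
\end{proof}

\subsection{Two Ways to Add a Free Round}

Suppose that we choose a promise $w(i,j)\in E_{t-1}$ for every pair $(i,j)$, and that every Nash equilibrium of the one-round game $g+w$ has payoff $z$. Then $z\in E_t$. Indeed, let the commitment read the first pair played and then act as the commitment for $w(i,j)$. In any equilibrium the continuation payoffs are $w$, so the first-round play is a Nash equilibrium of $g+w$.

This observation treats the players symmetrically. Both lemmas below therefore also hold with the roles exchanged.

\begin{lemma}[Pure step]
\label{lem:pure}
Suppose that $E_{t-1}$ contains $z-g(i_0,j_0)$ and points $p,q$ with
\[
z_1>p_1+\mu_1,\qquad q_1>p_1+2,\qquad z_2>q_2+\max_jg_2(i_0,j).
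\]
Then $z\in E_t$.
\end{lemma}

\begin{proof}
Promise $z-g(i_0,j_0)$ after $(i_0,j_0)$, promise $q$ after the other pairs in row $i_0$, and promise $p$ after all other rows. By the first two inequalities, row $i_0$ is strictly dominant. By the third, $j_0$ is the only best response to it.
\end{proof}

The second step works when the Follower's promise is arbitrarily close to his punishment. Fix a pair $(i_0,j_0)$ with $g_2(i_0,j_0)=-\nu_2$. For $v\ge0$, let $\phi(v)$ be his threat value when column $j_0$ carries a bonus $v$:
\[
\phi(v)=\min_x\max_j\big(g_2(x,j)+v\mathbf 1_{j=j_0}\big)=\max_y\big(\min_ig_2(i,y)+vy_{j_0}\big).
\]
This function is convex, piecewise linear and nondecreasing, with $\phi(0)=0$ and $\phi(v)\ge v-\nu_2$. So for each $\lambda>0$ there is a unique $F(\lambda)$ with $\phi(F(\lambda))=\lambda$. We claim that
\begin{equation}
\label{eq:F}
(1+\nu_2/10)\lambda\ \le\ F(\lambda)\ \le\ \lambda+\nu_2\qquad\text{for }0<\lambda\le10.
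\end{equation}
The upper bound follows from $\phi(v)\ge v-\nu_2$. For the lower bound, let $x$ play row $i_0$ with probability $\lambda/10$ and $x^*$ otherwise. With bonus $(1+\nu_2/10)\lambda$, column $j_0$ earns at most $\lambda$ against $x$. Every other column earns at most $\lambda\mu_2/10\le\lambda$.

Call $\lambda>0$ \emph{regular} if $\phi$ is differentiable at $F(\lambda)$. All but finitely many values are regular.

\begin{lemma}[Mixed step]
\label{lem:mixed}
Let $z,q\in\mathbb R^2$, and suppose that $\lambda=z_2-q_2\in(0,10]$ is regular. If $E_{t-1}$ contains the two segments
\[
[q_1-4,q_1+4]\times\{q_2\}\qquad\text{and}\qquad[z_1-4,z_1+4]\times\{q_2+F(\lambda)\},
\]
then $z\in E_t$.
\end{lemma}

\begin{proof}
The zero-sum game $B(i,j)=g_2(i,j)+F(\lambda)\mathbf 1_{j=j_0}-\lambda$, in which the column player maximizes, has value $0$. Its entries have absolute value at most $12$. If $y$ is optimal in $B$, then $y_{j_0}$ is a subgradient of $\phi$ at $F(\lambda)$. By regularity, all optimal $y$ have the same weight $\pi=\phi'(F(\lambda))\in(0,1]$ on $j_0$.

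Take any $D\ge\max(1,|z_1-q_1|)$ and put
\[
\theta_{j_0}=\frac{\pi}{12D},\quad c_{j_0}=z_1+\frac{1-\pi}{D}(z_1-q_1),
\qquad\text{and}\qquad
\theta_j=\frac1{12},\quad c_j=q_1\quad(j\ne j_0).
\]
Make the promises
\[
w_1(i,j)=c_j-\theta_jB(i,j)-g_1(i,j),\qquad w_2(i,j)=q_2+F(\lambda)\mathbf 1_{j=j_0}.
\]
They lie in the two segments, because $|c_{j_0}-z_1|\le1$, $|\theta_jB(i,j)|\le1$ and $|g_1(i,j)|\le2$. In the game $g+w$, the Leader receives $c_j-\theta_jB(i,j)$ and the Follower receives $z_2+B(i,j)$.

Let $(x,y)$ be any Nash equilibrium of this game, and let $\tilde y$ be the distribution proportional to $(\theta_jy_j)_j$. The Leader's optimality says that $x$ minimizes $B(\cdot,\tilde y)$. Since $\tilde y$ and $y$ have the same support, the Follower's optimality says that $\tilde y$ maximizes $B(x,\cdot)$. Thus $(x,\tilde y)$ is a saddle point of $B$.

It follows that $B(x,j)=0$ on the support of $y$, so the Follower receives $z_2$. It also follows that $\tilde y_{j_0}=\pi$, and hence $(1-y_{j_0})/y_{j_0}=(1-\pi)/D$. The Leader receives $y_{j_0}c_{j_0}+(1-y_{j_0})q_1=z_1$.
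\end{proof}

Note that $q_1$ may be far from $z_1$. This lets us reset the Leader's promise whenever a punishment restarts, so that her compensation does not accumulate.

\subsection{Credible Punishments}

For a vector $z$ considered with $t$ free rounds left, write $\hat z=z-b-th$, and let $\hat E_t=E_t-b-th$. Lemma~\ref{lem:window} says that $\hat E_0\supseteq[0,W]^2$. Define
\[
W_t=W+\gamma t,\qquad
\varepsilon_t=\begin{cases}\mu_2/(t(t+1))&\text{if the game is not exceptional,}\\ 420/W_t&\text{if it is exceptional,}\end{cases}
\qquad \psi(t)=\sum_{s=1}^t\varepsilon_s.
\]
In the shifted coordinates, $\psi(t)$ will be each player's punishment payoff. The numbers $\varepsilon_t$ lie in $(0,1]$ and are nonincreasing. If the game is not exceptional, then $\psi(t)<\mu_2\le2$. If it is exceptional, then $\nu_1>0$, so $\gamma=\delta^3/16$ and $\psi(t)\le420t/W\le\gamma t/10$. In both cases $\psi(t)\le W_t/10$.

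Say that Player $k$ is \emph{cheap to punish} if $\nu_k=0$ and the game is a floor game that is not exceptional. In that case the other player has a pure action against which $g_k$ is identically $0$, and some reply to this action pays that other player an amount $\rho_k\ge0$. For $k=2$ this is what it means for a floor game not to be exceptional. For $k=1$ it follows from Lemma~\ref{lem:gran} and $g_2\ge0$.

A player who is not cheap to punish will be punished by mixed steps. The next lemma bounds their number.

\begin{lemma}
\label{lem:climb}
Suppose that Player $k$ is not cheap to punish, and let $t\ge1$. The sequence
\[
\sigma_0=0,\qquad\sigma_{N+1}=(1+\nu_k/10)\sigma_N+h_k+\varepsilon_t
\]
reaches or exceeds $7$ within $W_t/30$ steps.
\end{lemma}

\begin{proof}
In an exceptional game, $\lceil7/\varepsilon_t\rceil=\lceil W_t/60\rceil$ steps suffice. Suppose that the game is not exceptional.

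If $\nu_k>0$, then $\nu_k\ge\delta$, and Lemma~\ref{lem:geom}(c) gives $\gamma\ge\delta^{O(n)}$. Since $\sigma_N\ge(1+\delta/10)^{N-1}\delta/(2t^2)$ for $N\ge1$, the number of steps needed satisfies $N\le2+20\delta^{-1}\ln(14t^2/\delta)$. Apply the inequality $a\ln t\le\gamma t+a\ln(a/\gamma)$ with $a=1200/\delta$. It gives
\[
30N\le\gamma t+O\big(n\delta^{-1}\ln(1/\delta)\big)\le\gamma t+W.
\]

If $\nu_k=0$, then the game is not a floor game, so $h_k\ge u_k^*/2$. For $k=2$ we have $u_2^*\ge1/A$. For $k=1$, put weight $\mu_2/2$ on a pair maximizing $g_1$ and the rest on the treat. This gives the Follower at least $0$ and the Leader at least $\mu_2/(2A)$, so $u_1^*\ge\delta/(2A)$. In both cases $\lceil7/h_k\rceil=O(\delta^{-2})$ steps suffice.
\end{proof}

A \emph{$t$-script} is a sequence $z(0),\dots,z(t)$ such that $z(0)\in E_0$, every difference $z(s)-z(s-1)$ is an entry, and
\begin{equation}
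\label{eq:script}
\hat z_k(s)>\psi(s)+\mu_k\qquad\text{for }1\le s\le t\text{ and }k=1,2.
\end{equation}
The index counts the free rounds left, so play runs from $z(t)$ to $z(0)$. We write $\bar k$ for the opponent of Player $k$.

\begin{lemma}
\label{lem:key}
The following hold for every $t\ge0$.
\begin{enumerate}[(a)]
\item For every $t$-script, $z(t)\in E_t$.
\item $\hat E_t$ contains $[\psi(t)+7,\,W_t-4]^2$.
\item If Player $k$ is not cheap to punish, $\hat E_t$ contains every $\hat z$ with $\psi(t)\le\hat z_k\le\psi(t)+1$ and $|\hat z_{\bar k}-W_t/2|\le4$.
\item If Player $k$ is cheap to punish, $\hat E_t$ contains every $\hat z$ with $0<\hat z_k\le2$ and $\hat z_{\bar k}=W/2+\rho_kt$.
\item For each $k$, $\hat E_t$ contains a point $\hat p^k$ with $\hat p^k_k=\psi(t)$ and $\hat p^k_{\bar k}>\psi(t)+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$, (a) holds by definition and the other parts follow from Lemma~\ref{lem:window}. Let $t\ge1$, and assume all five parts at all smaller times.

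(a) We know that $z(t-1)\in E_{t-1}$. Take $p^1,p^2\in E_{t-1}$ from (e). Then $p^2_1>p^1_1+2$, and
\[
z_k(t)-p^k_k=\hat z_k(t)+h_k-\psi(t-1)>\mu_k.
\]
Apply Lemma~\ref{lem:pure} with $p=p^1$ and $q=p^2$.

(b) Given $\hat z$ in this square, define an ideal path by $\hat v_k(s)=\min(\hat z_k,W_s-4)$ for $0\le s\le t$. It ends at $v(t)=z$ and satisfies $\hat v_k(s)\ge\psi(s)+7$. Its differences $v(s)-v(s-1)$ lie in $h+[0,\gamma]^2\subseteq\cP$. Apply Lemma~\ref{lem:round} to these differences in the order $s=t,\dots,1$. We get a sequence with $z(t)=z$, whose differences are entries, and with $\|z(s)-v(s)\|\le4$. Then $\hat z_k(s)\ge\psi(s)+3$ and $\hat z(0)\in[0,W]^2$. So the sequence is a script, and (a) applies.

(c) We treat $k=2$; the other case is symmetric. The \emph{height} of a point $z$ at time $s$ is $\sigma=\hat z_2-\psi(s)$. Consider any point at a time $1\le s\le t$ with height $\sigma\in[0,7)$. Choose $\beta\in(0,\varepsilon_s)$ such that
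\[
\lambda=\sigma+h_2+\varepsilon_s-\beta
\]
is regular. Note that $\sigma<\lambda\le10$. Let $q$ be the point at time $s-1$ with $\hat q=(W_{s-1}/2,\ \psi(s-1)+\beta)$. Then $z_2-q_2=\lambda$, and the first segment of Lemma~\ref{lem:mixed} lies in $E_{s-1}$ by (c) at time $s-1$. Call the points of the second segment the \emph{successors} of $z$. If they all lie in $E_{s-1}$, then $z\in E_s$.

A successor $z'$ has $|\hat z'_1-\hat z_1|\le4+h_1\le6$. Its height is $\sigma'=\beta+F(\lambda)$, so~\eqref{eq:F} gives
\[
(1+\nu_2/10)\sigma+h_2+\varepsilon_t\ \le\ \sigma'\ \le\ \sigma+h_2+\nu_2+\varepsilon_s\ \le\ 10.
\]
The last inequality uses $h_2+\nu_2\le\mu_2+\nu_2\le2$.

Now start at time $t$ from a point as in (c). Pass to arbitrary successors until the height is at least $7$ or the time is $0$. By Lemma~\ref{lem:climb} this takes $N\le W_t/30$ steps. Let $z''$ be the final point and $s=t-N$ its time. We have $|\hat z''_1-W_t/2|\le4+6N$ and $W_s\ge\frac{29}{30}W_t$, so
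\[
\hat z''_1\in[0.3W_t-4,\ 0.7W_t+4]\subseteq[\psi(s)+7,\ W_s-4].
\]
Also $\psi(s)\le\hat z''_2\le\psi(s)+10\le W_s-4$. If $s=0$, then $z''\in E_0$ by Lemma~\ref{lem:window}. Otherwise its height is at least $7$, and $z''\in E_s$ by (b). Every chain of successors thus ends in a point of the corresponding set $E_s$. Backward induction along these chains shows that the starting point lies in $E_t$.

(d) Again take $k=2$. Here $h=0$ and $\psi<2$. Let $(i_0,j_0)$ be a pair in a flat row with entry $(\rho_2,0)$. By (d) at time $t-1$, both $z-g(i_0,j_0)$ and the point $q$ with $\hat q=(\hat z_1-\rho_2,\ \hat z_2/2)$ lie in $E_{t-1}$. Apply Lemma~\ref{lem:pure} with $p=p^1$. Its first two inequalities hold because $\hat z_1,\hat q_1\ge W/2$ and $\hat p_1<2$. The third holds because the row is flat.

(e) This follows from (c) for a player who is not cheap to punish. For a player who is, it follows from (d), since $0<\psi(t)<2$.
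\end{proof}

\subsection{The Equilibrium Path}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:key}(a), it suffices to give a $(T-L)$-script for which the loss $T\eta-z_1(T-L)$ is small. The running time is verified in Appendix~\ref{app:time}.

\emph{Games that are not exceptional.} The point $u^*$ lies on the boundary of $\cP$. So $u^*=\alpha g(a)+(1-\alpha)g(a')$ for some $\alpha\in[0,1]$ and pairs $a,a'$ with $g_2(a)\ge g_2(a')$. Round in the Follower's favor by setting
\[
Y(m)=\lceil\alpha m\rceil g(a)+(m-\lceil\alpha m\rceil)g(a').
\]
The differences of $Y$ are entries, and $Y_1(m)\ge m\eta-2$ and $Y_2(m)\ge mu_2^*\ge0$. Define
\[
z(t)=f+7g(\tau)+Y(t+L-8).
\]
The plan that plays the differences $Y(m)-Y(m-1)$ for $m=L-8,\dots,1$, then seven treats, then $x^0$, satisfies $(*)$. So $z(0)\in E_0$. Since $f_1$ and $g_1(\tau)$ are at least $\eta-2$, we have
\[
z_1(t)\ge(t+L)\eta-18.
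\]
Using $o_1\le\eta$, $h\le u^*$ and $L\ge16$, we get
\[
\hat z_1(t)\ge W-18>\psi(t)+\mu_1,\qquad
\hat z_2(t)\ge f_2+2\mu_2+(L/2-8)u_2^*>\psi(t)+\mu_2.
\]
So~\eqref{eq:script} holds, and the loss is at most $18$.

\emph{Exceptional games.} Here $h=0$, $o_2=0$, and $u^*=(\eta,0)$ is an entry with $\eta\ge\delta$. Let $J=5+\lceil7/\mu_2\rceil$. By $(*)$, the point
\[
z(0)=f+Jg(\tau)+(L-J-1)u^*
\]
lies in $E_0$, and $\hat z_2(0)\ge7$. We add just enough treats to keep pace with $\psi$. Since $\varepsilon_s\le\mu_2$, the points
\[
u(s)=u^*+\frac{\varepsilon_s}{\mu_2}\big(g(\tau)-u^*\big)
\]
lie in $\cP$. Round them by Lemma~\ref{lem:round}, and set $z(t)=z(0)+\sum_{s\le t}g(a_s)$. Then $\hat z_2(t)\ge\psi(t)+3$, and
\[
z_1(t)\ge(t+L)\eta-2J-6-2\psi(t)/\mu_2.
\]
We have $(1+2/\mu_2)\psi(t)\le1260t/(\delta W)\le\eta t$. Hence $\hat z_1(t)\ge\psi(t)+W-2J-6$, and~\eqref{eq:script} holds. Finally, $4\gamma/r=12/n^2\le3$, so
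\[
\psi(T-L)\le\frac{420}\gamma\ln\Big(1+\frac{\gamma T}W\Big)\le\frac{6720}{\delta^3}\ln\Big(1+\frac{3T}L\Big).
\]
The loss is at most $2J+6+2\psi(T-L)/\delta=O\big(\delta^{-4}(1+\log(T/L))\big)$.
\end{proof}

\section{Lower Bounds on the Need for Commitment}

We now show that the logarithm is necessary in every exceptional game, even if the Leader may choose the equilibrium. She can hold the Follower to his threat value only by playing flat rows, and she cannot afford them for long. Whenever she plays another row, he can secure a positive payoff on top of his lowest continuation payoff.

\begin{theorem}
\label{thm:log}
For every exceptional game there is $c>0$ such that, for all $1\le L\le T$, every equilibrium under every commitment with window $L$ has loss at least $c(1+\log(T/L))$.
\end{theorem}

\begin{proof}
Use the normalization of Section~\ref{sec:polygon}. Here $g_2\ge0$ and $\eta=\mu_1$. Let $-\kappa<0$ be the largest value of $g_1$ in a flat row. Suppose that in some round the Leader plays a row that is not flat with probability $p$. Her expected payoff in that round is at most $-\kappa+2p$. The Follower can earn at least $\delta p$ in it by choosing a column uniformly, because each such row has an entry with $g_2\ge1/A$.

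Fix $L$. For $s\ge L$, let $\omega(s)$ be the infimum of the Follower's normalized total payoff, over all commitments with window $L$ and all equilibria of the $s$-round game. Since $g_2\ge0$, the function $\omega$ is nonnegative and nondecreasing. With $R=1+\lceil16/\kappa\rceil$, we claim that
\begin{equation}
\label{eq:omega}
\omega(Rs)\ge\omega(s)+\delta\kappa^2/32.
\end{equation}

Take an equilibrium of the $Rs$-round game. Its first $m=(R-1)s$ rounds are free. For $\ell\le m$, condition on the history before round $\ell$. Let $p_\ell$ be the probability that the Leader's next row is not flat, and let $Z_\ell$ be the Follower's expected remaining payoff minus $\omega(s)$. He may play uniformly in round $\ell$ and then return to his equilibrium strategy, so $Z_\ell\ge\delta p_\ell\ge0$. Since $g_2\ge0$, the sequence $(Z_\ell)$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives
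\[
Q:=\Pr\big[p_\ell\ge\kappa/4\text{ for some }\ell\le m\big]\le\frac{4Z_1}{\delta\kappa}.
\]
The Leader's total payoff is at most
\[
\mathbb E\sum_{\ell\le m}(-\kappa+2p_\ell)+2s\ \le\ m(-\kappa/2+2Q)+2s.
\]
By playing a maxmin action in every free round, she can secure at least $-2L\ge-2s$. Hence $2Q\ge\kappa/2-4s/m\ge\kappa/4$. This gives $Z_1\ge\delta\kappa^2/32$ and proves~\eqref{eq:omega}.

Every pair satisfies $\eta-g_1\ge g_2/(2A)\ge0$. Indeed, if $g_1=\eta$ then $g_2=0$, and otherwise $\eta-g_1\ge1/A$. Summing over the rounds and iterating~\eqref{eq:omega}, we find that the loss is at least
\[
\frac{\omega(T)}{2A}\ \ge\ \frac{\delta\kappa^2}{64A}\,\big\lfloor\log_R(T/L)\big\rfloor.
\]
In the last round the Follower best responds to the Leader's mixed action. That round alone contributes at least $\max\big(\kappa-2p,\ \delta p/(2A)\big)\ge\delta\kappa/(8A)$ to the loss. The two bounds together prove the theorem.
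\end{proof}

The two remaining results concern admissible games that are not exceptional.

\begin{proposition}
\label{prop:A}
For every even $A\ge6$ there is such a $2\times2$ game in which, for every window $L<A/4$, every equilibrium under every commitment has loss at least $T/A$.
\end{proposition}

\begin{proof}
Let the actions be $i,j\in\{0,1\}$, with $M_1(i,j)=j/2-i/A$ and $M_2(i,j)=2i/A-j/2$. The Follower's payoffs are distinct, $V_1=V_2=0$, and $\OPT=1/A$.

We show by backward induction that in equilibrium the Follower plays $0$ after every history. Suppose this holds in all rounds after the current one. After any current pair, let $X$ be the expected number of later rounds in which the Leader plays $1$. Her continuation payoff is $-X/A$. She can secure $-L/A$ by playing $0$ in any remaining free rounds, so $X\le L$. The Follower's continuation payoff $2X/A$ therefore lies in $[0,1/2)$. Playing $1$ now costs him $1/2$, so it is strictly worse than playing $0$. It follows that the Leader's total payoff is at most $0$.
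\end{proof}

\begin{proposition}
\label{prop:half}
There is such a $2\times2$ game in which the Leader's value under full commitment is $T/2$, while every equilibrium under every commitment with window $L<T$ gives her at most $(T-1)/2$.
\end{proposition}

\begin{proof}
Take
\[
\begin{bmatrix}(0,1)&(-1,-1)\\(1,-1)&(-1,1)\end{bmatrix}.
\]
Here $V_2=0$ and $2M_1+M_2\le1$, so $\OPT\le1/2$. If the Leader commits to playing the first row with probability $1/2+\varepsilon$ in every round, the first column is the only best response and she earns $T(1/2-\varepsilon)$. With ties broken in her favor she earns exactly $T/2$.

Now let the first round be free. If she plays the first row in it with positive probability, her equilibrium payoff equals her payoff from that row, which is at most $0+(T-1)/2$. Otherwise the Follower can earn $1$ in the first round and at least $0$ afterward. Then $2M_1+M_2\le1$ gives the same bound.
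\end{proof}

We have not optimized the exponents in Theorem~\ref{thm:main}. Closing the gap between $\Omega(A)$ and $O(n^4A^6)$ committed rounds remains open.

\begin{thebibliography}{99}

\bibitem{Abr} D.~Abreu. Extremal equilibria of oligopolistic supergames. \emph{Journal of Economic Theory}, 39, 1986.

\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58, 1990.

\bibitem{BG} I.~B\'ar\'any and V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41, 1981.

\bibitem{BK} J.-P. Beno\^it and V.~Krishna. Finitely repeated games. \emph{Econometrica}, 53, 1985.

\bibitem{BKs} J.-P. Beno\^it and V.~Krishna. The folk theorems for repeated games: a synthesis. Working paper, 1998.

\bibitem{CG} C.~Chou and J.~Geanakoplos. The power of commitment. Cowles Foundation Discussion Paper 885, 1988.

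\bibitem{CAK} N.~Collina, E.~R. Arunachaleswaran and M.~Kearns. Efficient Stackelberg strategies for finitely repeated games. arXiv:2207.04192, 2022.

\bibitem{CS} V.~Conitzer and T.~Sandholm. Computing the optimal strategy to commit to. In \emph{ACM Conference on Electronic Commerce}, 2006.

\bibitem{CT} M.~W. Cripps and J.~P. Thomas. Reputation and perfection in repeated common interest games. \emph{Games and Economic Behavior}, 18, 1997.

\bibitem{FL} D.~Fudenberg and D.~K. Levine. Reputation and equilibrium selection in games with a patient player. \emph{Econometrica}, 57, 1989.

\bibitem{FM} D.~Fudenberg and E.~Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 54, 1986.

\bibitem{Gos} O.~Gossner. The folk theorem for finitely repeated games with mixed strategies. \emph{International Journal of Game Theory}, 24, 1995.

\bibitem{HT} J.~H\"orner and S.~Takahashi. How fast do equilibrium payoff sets converge in repeated games? \emph{Journal of Economic Theory}, 165, 2016.

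\bibitem{Mat02} H.~Matsushima. Finitely repeated games with small side payments. Discussion Paper CIRJE-F-179, University of Tokyo, 2002.

\bibitem{Mat12} H.~Matsushima. Finitely repeated prisoners' dilemma with small fines: the penance contract. \emph{Japanese Economic Review}, 63, 2012.

\bibitem{MT} D.~Monderer and M.~Tennenholtz. $k$-implementation. \emph{Journal of Artificial Intelligence Research}, 21, 2004.

\bibitem{MV} H.~Moulin and J.-P. Vial. Strategically zero-sum games. \emph{International Journal of Game Theory}, 7, 1978.

\bibitem{Sal} G.~Salizzoni, D.~Mergoni Cecchelli, E.~Plumb, M.~Kamgarpour and G.~Ashkenazi-Golan. Refundable deposits: how to restore cooperation in finitely repeated games. arXiv:2608.27536, 2026.

\bibitem{Tho} J.~P. Thomas. Subgame-perfect attainment of minimax punishments in discounted two-person games. \emph{Economics Letters}, 47, 1995.

\bibitem{ZT} S.~Zuo and P.~Tang. Optimal machine strategies to commit to in two-person repeated games. In \emph{AAAI}, 2015.

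\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:polygon}}
\label{app:polygon}

\subsection{Proof of Lemma~\ref{lem:gran}}

We argue for $k=2$; the claims for $k=1$ are symmetric. If $\mu_2>0$, every column of $M_2$ has an entry at least $1/A$ below the maximum. The uniform distribution on rows then shows that $\mu_2\ge\delta$. If there is no flat row, every row has an entry at least $1/A$ above the minimum. The uniform distribution on columns then shows that $\nu_2\ge\delta$. If there is a flat row, then $V_2$ is the least entry of $M_2$, so $\nu_2=0$ and the values of $g_2$ are multiples of $1/A$.

When $\nu_2=0$, the constraint $u_2\ge0$ holds on all of $\cP$. Then $u^*$ is the lexicographically largest point of $\cP$, which is an entry, and $\eta=\mu_1$. In this case $u_2^*=0$ exactly when every pair maximizing $M_1$ minimizes $M_2$.

By Cramer's rule, $V_1$ and $V_2$ are rationals with denominators at most $(nA)^{O(n)}$. The point $u^*$ is a vertex of $\cP$ or the crossing of an edge with the line $u_2=0$. So the same bound holds for the denominator of $\eta$. \qed

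\subsection{Proof of Lemma~\ref{lem:deg}}

If $\eta=0$, commit to a maxmin action throughout the window. The Leader can also play it in the free rounds, so every equilibrium gives her at least $0=T\eta$.

Suppose that $\eta>0$ and $\cP$ has empty interior. Neither $g_1$ nor $g_2$ is constant, because a constant $g_k$ would be zero. So $g_1=\alpha g_2+\beta$ with $\alpha\ne0$. If $\alpha<0$, the minimax theorem gives
\[
0=\min_y\max_ig_1(i,y)=\beta+\alpha\max_y\min_ig_2(i,y)=\beta.
\]
Then $u_2\ge0$ implies $u_1\le0$, contradicting $\eta>0$. Hence $\alpha>0$, the players rank all outcomes in the same way, and $u^*=g(\tau)$.

Let $i_0$ be the treat's row. Commit to playing $i_0$ throughout the window if the Leader played $i_0$ in every free round, and to playing $x^*$ otherwise. We claim that if she has played only $i_0$ so far and $t$ free rounds remain, every equilibrium gives the Follower a remaining payoff of $(t+L)\mu_2$. This is clear for $t=0$. For $t\ge1$, row $i_0$ gives him at least $(t-1+L)\mu_2-2$ by induction, and any other row gives him at most $t\mu_2$. Since $(L-1)\mu_2>2$ and $\alpha>0$, row $i_0$ is strictly dominant for the Leader. His best response earns $\mu_2$, which proves the claim. The Leader therefore earns $T\eta$. \qed

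\subsection{Proof of Lemma~\ref{lem:geom}}

In both cases below, $o\in\cP$ and $o_2\ge0$, so $o_1\le\eta$.

\emph{Games that are not floor games.} Three of the entries span a triangle of area at least $1/(2A^2)$ and perimeter at most $8$. Its inradius is at least $1/(8A^2)$, so it contains an axis-parallel square of half-side $1/(12A^2)$.

The level $u_2^*/2$ is at least $\mu_2/2\ge\delta/2$ below the top of $\cP$. It is also at least $\delta/2$ above the bottom, because $\nu_2\ge\delta$ or $u_2^*\ge1/A$. Contract the square toward a top or a bottom vertex of $\cP$ until its center reaches this level. The ratio of the contraction is at least $\delta/4$, so the new center $o$ satisfies (a).

Put $h=u^*+\frac\eta4(o-u^*)$ and $\gamma=\eta r/4$. Convexity gives (b). Since $0<\eta\le2$, $\eta-2\le o_1\le\eta$ and $o_2=u_2^*/2$, we have $u^*/2\le h\le u^*$. Lemma~\ref{lem:gran} gives $\gamma\ge\delta^{O(n)}$.

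\emph{Floor games.} The bottom side of $\cP$ lies on $u_2=0$ and contains $u^*=(\eta,0)$. It also contains the payoff of a flat row against $y^*$, whose first coordinate is at most $0$. So it contains the origin and has positive length. Its endpoints are entries, so this length is at least $1/A$. Let $o$ be its midpoint.

The triangle on this side with apex $g(\tau)$ has height $\mu_2\ge1/A$. Up to level $r$, the endpoints of its horizontal sections move by at most $2Ar$. Since $r+2Ar\le1/(2A)$, we get (a).

Put $h=0$. If $\nu_1=0$, take $\gamma=0$. Otherwise, take an entry $a$ with $a_1\le-\delta$ and let $a'=a+\frac\delta4(g(\tau)-a)$. Then $a'_1<0$ and $a'_2\ge\delta^2/4$. Since $\eta=\mu_1\ge\delta$, the segment from $a'$ to $(\eta,0)$ meets the vertical axis at level at least $\delta^3/8$. So $\cP$ contains $(0,0)$, $(\delta^3/8,0)$ and $(0,\delta^3/8)$, and hence the square $[0,\delta^3/16]^2$. \qed

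\section{Running Time}
\label{app:time}

Since $A\le T$, all parameters of the construction are rationals computable in time polynomial in $n$ and $T$, by linear programming and plane geometry. The commitments of Lemma~\ref{lem:deg} are explicit.

In the main case, the committed algorithm replays the free rounds. It stores the current promise and the part of Lemma~\ref{lem:key} that justifies it, together with the current script if there is one. It starts from $z(T-L)$, and on reading a pair $(i,j)$ it moves to the promise $w(i,j)$ of Lemma~\ref{lem:pure} or Lemma~\ref{lem:mixed}. After the last free round it follows the plan for the promise it has reached. Scripts and plans are computed by the constructions in the text, each of which takes $O(T)$ applications of Carath\'eodory's theorem in the plane.

It remains to consider mixed steps. The number $F(\lambda)$ is the optimum of a linear program. Regularity can be tested, and $\pi$ found, by maximizing and minimizing $y_{j_0}$ over the optimal strategies of $B$. The linear pieces of $\phi$ come from vertices of the polyhedron $\{(y,v):v\le g_2(i,y)\text{ for all }i\}$, where $y$ ranges over mixed actions. Their coefficients therefore have $\mathrm{poly}(n,\log A)$ bits, and the irregular values are rationals with denominators at most some $H=2^{\mathrm{poly}(n,\log A)}$. Of any two distinct choices of $\beta$ that differ by less than $H^{-2}$, at least one gives a regular $\lambda$.

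All promises have norm at most $2T$, so we may always take $D=4T$. The next promise is then an affine function of the current one, with coefficients whose length is bounded by a fixed polynomial in $n$ and $T$. Each round therefore multiplies the common denominator of the stored numbers by an integer of polynomial length. Over $T$ rounds, all numbers keep polynomial length.

\end{document}
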